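# A CARLESON THEOREM FOR ORTHOGONAL POLYNOMIALS WITH AN ARBITRARY WEIGHT ON A FINITE INTERVAL

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A curve can be estimated by expanding it in orthogonal functions, estimating the first few coefficients and discarding the rest ([8], [19]). The mean of such an estimate is a partial sum of the expansion, so the estimate is asymptotically unbiased only where the expansion converges. In Section 5 of [19], Rosenblatt treated density estimates built from the polynomials $p_j$ orthonormal for a weight $w$ on $[-1,1]$. He took $w(\cos\theta)|\sin\theta|$ to be positive and Lipschitz, handled the bias by assuming the expansion absolutely convergent, and expected much weaker hypotheses to suffice.

We show that convergence at almost every point requires no regularity of the weight at all. *If $w$ is any nonnegative integrable function on a finite interval and $\int f^2w<\infty$, then the expansion of $f$ in the polynomials $p_j$ converges to $f(x)$ at almost every $x$ with $w(x)>0$.* The measure of orthogonality may also have a singular part, though nothing is asserted where $w=0$.

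For the Chebyshev weights this is Carleson's theorem [7]. It has been carried over to smooth weights and to weights of Jacobi type by comparison with trigonometric series ([20], [16], [4]), a method that needs detailed asymptotics for the $p_j$. The question for a general weight is older than Carleson's theorem (see [1]). As far as we know, the best published criterion valid for every weight is that of Menshov and Rademacher, $\sum c_j^2\log^2 j<\infty$, which holds for any orthonormal system [2]. Under Szegő's condition, the work of Freud [9] and of Máté, Nevai and Totik [13] gives Cesàro summability almost everywhere. A basic difficulty is that solutions of the recurrence relation need not be bounded at almost every point of the absolutely continuous spectrum [3]. One-sided expansions on the unit circle are a different problem, discussed recently in [5], and our theorem does not cover them.

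The proof replaces asymptotics by two weaker facts that hold for every weight. The first, in Section 2, is an inequality for polynomials on a set of positive measure, derived from Rakhmanov's constrained energy problem [17]. The second, in Section 3, is that the recurrence can be continued to negative indices so that it is almost reflectionless on a given part of the spectrum. This idea is akin to the comparison of Weyl functions by Breimesser and Pearson [6] and Remling [18]. Here it yields a family of norms that changes slowly from one scale to the next.

Section 4 bounds the partial sums. Its system of exceptional sets follows the plan of [7], its counting argument is adapted from Lacey and Thiele [12], and its smooth localization is of the kind used by Muscalu, Tao and Thiele [15]. Carleson's theorem itself is not assumed. Sections 5 and 6 give consequences for density estimates and for stationary sequences.

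Lebesgue measure is written $|\cdot|$, and $M$ is the Hardy–Littlewood maximal operator. We use freely the maximal theorems for $M$ and for $H^2$, and the boundedness of the Hilbert transform on $L^p$, $1<p<\infty$ (see [10]).

**2. Polynomials on a set of positive measure.** *Let $E\subset[-1,1]$ have positive measure and let $\Lambda>1/|E|$. There are a set $E_\Lambda\subset E$ with $|E\setminus E_\Lambda|\le 1/\Lambda$ and a constant $C_\Lambda$ such that*

$$|P(x)|\le C_\Lambda\, n\int_E|P(t)|\,dt \tag{1}$$

*for every $x\in E_\Lambda$, every $n\ge1$ and every polynomial $P$ of degree less than $n$.*

To see this, minimize $-\iint\log|t-t'|\,q(t)q(t')\,dt\,dt'$ over the functions with $0\le q\le\Lambda 1_E$ and $\int q=1$. They form a weakly compact convex set in $L^2$ and the kernel is square integrable, so a minimizer $q$ exists. Its potential is continuous in the plane. The first variation gives a constant $\gamma$ for which

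$$G(z)=\int\log|z-t|\,q(t)\,dt-\gamma$$

is nonnegative almost everywhere on $\{q>0\}$ and nonpositive almost everywhere on $E\cap\{q<\Lambda\}$. By continuity and the minimum principle, $G\ge0$ everywhere. Put $E_\Lambda=E\cap\{G=0\}$. Then $|E\setminus E_\Lambda|\le|\{q=\Lambda\}|\le1/\Lambda$, and for $x\in E_\Lambda$ and $y>0$,

$$G(x+iy)=\tfrac12\int\log\Big(1+\frac{y^2}{(x-t)^2}\Big)q(t)\,dt\le\pi\Lambda y. \tag{2}$$

Let $g$ be the Green function of the complement of $[-1,1]$ with pole at infinity, and let $\rho=\Delta g/2\pi$ be the arcsine law. The function $v=G-g$ is bounded, is harmonic off $[-1,1]$, and equals $G$ on that interval. Hence $v\ge0$.

Let $G_\delta,v_\delta$ be the convolutions of $G,v$ with a smooth radial probability density supported in a disc of radius $\delta$, and set $\phi_\delta=(|P|^2+\delta)^{1/2}e^{-nG_\delta}$. Then

$$\Delta\phi_\delta\ge\phi_\delta\,\Delta\log\phi_\delta\ge-n\phi_\delta\,\Delta G_\delta.$$

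At infinity $\phi_\delta=O(|z|^{-1})$, and the gradients of $\phi_\delta$ and $v_\delta$ are $O(|z|^{-2})$. Green's formula in the plane therefore gives

$$\int\phi_\delta\,\Delta v_\delta=\int v_\delta\,\Delta\phi_\delta\ge-n\int v_\delta\phi_\delta\,\Delta G_\delta .$$

Let $\delta\to0$ and write $\phi=|P|e^{-nG}$. The result is

$$\int\phi\,d\rho\le\int(1+nG)e^{-nG}|P|\,q\,dt\le\Lambda\int_E|P|\,dt. \tag{3}$$

Now $\phi$ is subharmonic off $[-1,1]$ and vanishes at infinity. Mapping that region onto the exterior of the unit disc and bounding the Poisson kernel gives $\phi(z)\le\coth(g(z)/2)\int\phi\,d\rho$. Since $\sinh g(x+i/n)\ge1/n$, we have $\phi(x+i/n)\le Cn\int\phi\,d\rho$.

Reflecting the zeros of $P$ into the closed lower half-plane does not change $|P|$ on the real line, and afterwards $|P(x)|\le|P(x+i/n)|$. Together with (2) and (3), this proves (1).

**3. The recurrence relation and its local norms.** Let $\mu$ be a probability measure on the line with compact infinite support, and let $w$ be the density of its absolutely continuous part. The orthonormal polynomials satisfy

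$$xp_j=a_jp_{j+1}+b_jp_j+a_{j-1}p_{j-1},\qquad j\ge0,\quad p_{-1}=0,\quad p_0=1,$$

with bounded real coefficients and $a_j>0$. The transform $\Gamma(z)=\int(t-z)^{-1}d\mu(t)$ has a nontangential limit $\Gamma(t)$ from above for almost every $t$, and $\operatorname{Im}\Gamma(t)=\pi w(t)$. The elementary facts about Jacobi matrices used below can be found in [21]. An absolute constant $\varepsilon\in(0,\frac14)$ will be fixed in stage (iii).

(i) Take $\zeta$ in the upper half-plane and write $-\bar\zeta=|\zeta|e^{i\kappa}$. For a large number $A$, continue the coefficients by

$$a_{-1}=(A/|\zeta|)^{1/2},\qquad a_j=A\quad(j\le-2),\qquad b_j=-2A\cos\kappa\quad(j\le-1).$$

Let $(Ju)_j=a_ju_{j+1}+b_ju_j+a_{j-1}u_{j-1}$. This is a bounded self-adjoint operator on $\ell^2(\mathbb Z)$. For $\operatorname{Im}z>0$ the equation $Ju=zu$ has solutions $u^\pm(z)$ that are square summable at $\pm\infty$. They are determined up to a factor by

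$$u^+_0/u^+_{-1}=-a_{-1}\Gamma(z),\qquad u^-_0/u^-_{-1}=a_{-1}|\zeta|\,\varrho(z),$$

where $\varrho$ is the root of $\varrho+\varrho^{-1}=2\cos\kappa+z/A$ outside the unit disc. As $A\to\infty$, the boundary values $|\zeta|\varrho(t)$ tend to $-\bar\zeta$ uniformly on the support of $\mu$.

Let $E$ be the set of $t$ for which $\Gamma(t)$ exists and lies in a closed disc about $\zeta$ inside the upper half-plane. If the disc is small enough and $A$ is large enough, then for $t\in E$,

$$u^-(t)\text{ is a multiple of }\ \overline{u^+(t)}+r(t)u^+(t),\qquad |r|=\frac{\big||\zeta|\varrho+\bar\Gamma\big|}{\big||\zeta|\varrho+\Gamma\big|}\le\varepsilon. \tag{4}$$

Countably many such sets $E$ cover $\{w>0\}$ apart from a null set. We fix one of positive measure, together with its operator $J$.

After a dilation of the variable we may suppose that $\|J\|\le\frac12$. Then $E\subset[-\frac12,\frac12]$, and $\Theta=\arccos J$ has its spectrum in $[\pi/3,2\pi/3]$. For real $x$, let $u=u(x)$ be the solution of $Ju=xu$ with $u_{-1}=0$ and $u_0=1$, so that $u_j=p_j(x)$ for $j\ge0$.

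(ii) Write $\langle v,v'\rangle=\sum v_jv'_j$, without conjugation, and let $\delta_n$ be the unit vectors. For any sequence $v$ put

$$\partial_nv=a_n(v_n\delta_{n+1}-v_{n+1}\delta_n).$$

If $v,v'$ solve the same equation $Jv=zv$, then $\langle\partial_nv,v'\rangle$ is their Wronskian and does not depend on $n$.

Let $V_n$ be the plane of real vectors supported on $\{n,n+1\}$. For $\beta\in V_n$ set

$$H_\beta(z)=\frac{\langle\beta,u^-\rangle\langle\beta,u^+\rangle}{\langle\partial_nu^-,u^+\rangle}.$$

The $(j,k)$ entry of $(J-z)^{-1}$ is $u_j^-u_k^+/\langle\partial_nu^-,u^+\rangle$ for $j\le k$. Hence $H_\beta(z)$ differs from $\langle(J-z)^{-1}\beta,\beta\rangle$ by the real constant $\beta_n\beta_{n+1}/a_n$. So $H_\beta$ is analytic, and

$$N_z(\beta)^2=\operatorname{Im}H_\beta(z)=\operatorname{Im}z\;\|(J-z)^{-1}\beta\|^2$$

defines a Euclidean norm on $V_n$. It has a nontangential limit $N_t$ at each $t\in E$. Almost everywhere on $E$, $\pi^{-1}N_t(\beta)^2$ is the density of the absolutely continuous part of the spectral measure of $\beta$.

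For $t\in E$ normalize $u^+$ by $\langle\partial_n\overline{u^+},u^+\rangle=-i$. Then (4) gives

$$H_\beta(t)=i\big\{|\langle\beta,u^+\rangle|^2+r\langle\beta,u^+\rangle^2\big\}.$$

In particular, whatever $n$ may be,

$$|\arg H_\beta(t)-\pi/2|\le2\varepsilon,\qquad t\in E,\ \beta\ne0. \tag{5}$$

The Wronskian of $u(x)$ and $u^+(x)$ is bounded on $E$, as one sees by taking $n=-1$. Therefore

$$N_x(\partial_nu(x))\le C,\qquad x\in E,\ n\in\mathbb Z. \tag{6}$$

For any real sequence $v$, the imaginary part of $\overline{\langle\beta,u^+\rangle}\langle\partial_nv,u^+\rangle$ is $-\frac12\langle\beta,v\rangle$. Therefore

$$|\langle\beta,v\rangle|\le4N_t(\beta)N_t(\partial_nv),\qquad t\in E,\ \beta\in V_n. \tag{7}$$

Finally, the quadratic form $\beta\mapsto H_\beta(z)$ has determinant $-1/(4a_n^2)$ for every $z$. Diagonalize its real and imaginary parts simultaneously. This shows that $\det N_z^2\le1/(4a_n^2)$, and by (5) that $1/(4a_n^2)\le2\det N_t^2$ on $E$. Thus

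$$\det N_z^2\le2\det N_t^2,\qquad \operatorname{Im}z>0,\ t\in E. \tag{8}$$

(iii) From now on $x=\cos\alpha$, and dyadic intervals are taken in the variable $\alpha$. The one of length $2^{-k}$ containing $\alpha$ is $I_k(\alpha)$. If $I$ has center $\theta_I$, put

$$z_I=\cos\theta_I+i|I|,\qquad N_I=N_{z_I},\qquad W_I(\theta)=1+|\theta-\theta_I|/|I|.$$

We also write $W_I$ for the operator $W_I(\Theta)$.

Fix $\Lambda>1/|E|$ and an integer $k_*\ge3$. Let $F$ consist of those $x\in E_\Lambda$ that are not eigenvalues of $J$ and have the following property: for every $k\ge k_*$, the harmonic measure of $\mathbb R\setminus E$ at $z_{I_k(\alpha)}$ is at most $\varepsilon^2$. By Fatou's theorem, countably many such sets $F$ cover $E$ apart from a null set.

Fix one of them. Call $I$ *good* if $I=I_k(\alpha)$ for some $k\ge k_*$ and some $\alpha$ with $\cos\alpha\in F$. Constants $C$ may depend on $J,E,\Lambda,k_*$ and on fixed cutoff functions, but on nothing else.

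For good $I$, the quantity $|\cos\theta-z_I|$ is comparable to $|I|W_I(\theta)$ on the spectrum of $\Theta$. Hence

$$\|W_I^{-1}\beta\|\le C|I|^{1/2}N_I(\beta),\qquad \|W_I^{-1}(J-x)\|\le C|I|\quad(\alpha\in I). \tag{9}$$

LEMMA. *For every integer $\xi$ and every good interval $L$ there is a function $D\ge0$ on $L$, with $\int_LD^{12}\le C|L|$, such that*

$$N_I(\beta)\le D(\alpha)N_L(\beta)\qquad(\beta\in V_\xi,\ I\text{ good},\ \alpha\in I\subset L), \tag{10}$$

$$N_L(\partial_\xi u(x))\le CD(\alpha)\qquad(\alpha\in L,\ x\in F). \tag{11}$$

The proof uses the stopping argument of John and Nirenberg [11]. Take $e\in V_\xi$ with $N_L(e)=1$, and write $H=H_e$. Let $\omega$ be harmonic measure at $z_L$. Since $L$ is good, (5) gives $\int(\arg H-\pi/2)^2d\omega\le7\varepsilon^2$. In particular $|\arg H(z_L)-\pi/2|\le\pi/3$, and so $|H(z_L)|\le2$.

The function $\Phi=\log H-\log H(z_L)$ has bounded imaginary part and vanishes at $z_L$. Hence

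$$\int|\Phi|^2d\omega=2\int(\operatorname{Im}\Phi)^2d\omega\le14\varepsilon^2 .$$

Thus $|L|\Phi(z)/(z-\bar z_L)$ belongs to $H^2$ of the half-plane and has squared norm at most $14\pi\varepsilon^2|L|$.

If $\alpha\in I\subset L$, then $z_I$ lies in a fixed cone with vertex $\cos\alpha$, and $|z_I-\bar z_L|\le3|L|$. By the nontangential maximal theorem, the maximal dyadic intervals $I\subset L$ with $|\Phi(z_I)|>1$ have total length at most $C_1\varepsilon^2|L|$. Because $|H'/H|\le1/\operatorname{Im}z$, each of them satisfies $|H(z_I)/H(z_L)|\le C_2$. Here $C_1$ and $C_2\ge3$ are absolute constants.

Repeat the construction inside those maximal intervals that are good, and continue in this way. The others contain no good interval. It follows that

$$H^*(\alpha)=\sup\{|H(z_I)/H(z_L)|:\ I\text{ good},\ \alpha\in I\subset L\}$$

exceeds $C_2^{\,j}$ only on a set of measure at most $(C_1\varepsilon^2)^j|L|$. We fix $\varepsilon$ so that $C_1\varepsilon^2C_2^6\le\frac12$. Then $\int_L(H^*)^6\le C|L|$.

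Now let $e_1,e_2$ be orthonormal for $N_L$, and let $D(\alpha)$ be the supremum of $N_I(e_1)+N_I(e_2)$ over good $I$ with $\alpha\in I\subset L$. Since $N_I(e)^2\le2H^*(\alpha)$, we get $\int_LD^{12}\le C|L|$, and (10) is clear.

For $x\in F$, letting $I$ shrink to $\alpha$ in (10) gives $N_x\le D(\alpha)N_L$. The space has dimension two, so (8) then gives $N_L\le\sqrt2D(\alpha)N_x$. Now (11) follows from (6), and the Lemma is proved.

**4. The partial sums.** Let $c$ be a finitely supported real sequence with $c_j=0$ for $j<0$, and let $S_n(x)=\sum_{j=0}^nc_jp_j(x)$. We bound $\sup_n|S_n|$ on $F$ in five stages and then state the theorem. Throughout, $x=\cos\alpha\in F$ and $u=u(x)$.

(i) Choose a smooth even function $\chi$ equal to one on $[-1,1]$ and to zero outside $(-2,2)$. For $t=\cos\theta$ and $k\ge0$ put

$$\eta_k(t,x)=\frac{2}{\sin\alpha}\sum_{l\ge1}\chi(l/2^k)\cos l\theta\,\sin l\alpha,\qquad \varphi_k(t,x)=1-(t-x)\eta_k(t,x).$$

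These are polynomials in $t$ of degree at most $2^{k+1}$, and $\varphi_k(x,x)=1$. Summation by parts gives

$$-\sin\alpha\;\varphi_k(t,x)=\sin\tfrac{\alpha+\theta}2\,R_k(\alpha-\theta)+\sin\tfrac{\alpha-\theta}2\,R_k(\alpha+\theta),$$

where

$$R_k(y)=\sum_{l\ge1}\{\chi((l+1)/2^k)-\chi(l/2^k)\}\cos(l+\tfrac12)y .$$

Three further summations by parts, in $R_k$ and in the sum defining $\eta_k-\eta_{k-1}$, show that for $\theta\in[\pi/3,2\pi/3]$ and $k\ge1$,

$$|\varphi_k|+2^{-k}|\eta_k-\eta_{k-1}|\le C(1+2^k|\theta-\alpha|)^{-3}. \tag{12}$$

Define

$$T_k(n)=T_k(n,x)=\langle c,\eta_k(J,x)\partial_nu\rangle .$$

For $\xi\le n$, let $u^{\xi,n}$ equal $u$ on $(\xi,n]$ and zero elsewhere, and put $u^{n,\xi}=-u^{\xi,n}$. Then $(J-x)u^{\xi,n}=\partial_nu-\partial_\xi u$, so

$$T_k(n)-T_k(\xi)=\langle c,u^{\xi,n}\rangle-\langle c,\varphi_k(J,x)u^{\xi,n}\rangle. \tag{13}$$

Since $x$ is not an eigenvalue, (12) shows that $\varphi_k(J,x)\to0$ strongly. Taking $\xi=-1$ we obtain

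$$\sup_n|S_n(x)|\le2\liminf_{K\to\infty}\ \sup_{n\in\mathbb Z}|T_K(n,x)|. \tag{14}$$

(ii) Let $I=I_k(\alpha)$ with $k\ge k_*$, and put $m=2^k$. *For every integer $\xi$,*

$$\sum_{|j-\xi|\le16m}u_j^2\le Cm\,N_I(\partial_\xi u)^2. \tag{15}$$

Let $d$ be a real unit vector supported in $|j-\xi|\le16m$. By the recurrence, $d=Y_0(J)\delta_\xi+Y_1(J)\delta_{\xi+1}$ with real polynomials $Y_0,Y_1$ of degree at most $16m$. Put

$$\beta(t)=Y_0(t)\delta_\xi+Y_1(t)\delta_{\xi+1},\qquad P(t)=\langle\beta(t),u(x)\rangle\,\varphi_k(t,x).$$

Then $P(x)=\langle d,u\rangle$. The spectral measures of $d$ and of $\partial_\xi u$ give

$$\int_EN_t(\beta(t))^2dt\le\pi,\qquad \int_EN_t(\partial_\xi u)^2\frac{|I|\,dt}{|t-z_I|^2}\le\pi N_I(\partial_\xi u)^2 .$$

By (1), (7), (12) and the Schwarz inequality,

$$|\langle d,u\rangle|\le Cm\int_EN_t(\beta(t))\,N_t(\partial_\xi u)\frac{|I|\,dt}{|t-z_I|}\le Cm^{1/2}N_I(\partial_\xi u).$$

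Taking the supremum over $d$ proves (15).

(iii) For an integer $n$ and a good interval $I$ of length $1/m$, call $[n-8m,n+8m]$ the *window* of the pair $(n,I)$. Define the *size* of the pair by

$$s(n,I)=m^{1/2}\sup\{|\langle c,v\rangle|:\ v\text{ real and supported in the window},\ \|W_I^2v\|\le1\}.$$

A polynomial of degree $l$ in $J$ enlarges supports by at most $l$ on each side.

Suppose that $I=I_k(\alpha)\subset L$ with $L$ good, and let $D$ be the function given by the Lemma for $(\xi,L)$. Then $N_I(\partial_\xi u)\le CD(\alpha)^2$. If $|n-\xi|\le16m$, then (12), (9) and (15) give

$$\|W_I^2(\eta_k-\eta_{k-1})(J,x)\partial_nu\|\le Cm\|W_I^{-1}\partial_nu\|\le Cm\|W_I^{-1}\partial_\xi u\|+C\|u^{\xi,n}\|\le Cm^{1/2}D(\alpha)^2 .$$

They also give $\|W_I^2\varphi_k(J,x)u^{\xi,n}\|\le Cm^{1/2}D(\alpha)^2$. Taking account of the supports, we obtain

$$|T_k(n)-T_{k-1}(n)|\le C\,s(n,I)D(\alpha)^2\qquad\text{if }|n-\xi|\le16m, \tag{16}$$

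$$|\langle c,\varphi_k(J,x)u^{\xi,n}\rangle|\le C\,s(n,I)D(\alpha)^2\qquad\text{if }|n-\xi|\le4m. \tag{17}$$

Next we count the pairs of large size. The *rectangle* of a pair is the product of its interval and its window. *If finitely many pairs $(n_i,L_i)$ have disjoint rectangles and sizes greater than $\sigma>0$, then*

$$\sum_i|L_i|\le C\sigma^{-2}\|c\|^2. \tag{18}$$

Write $W_i=W_{L_i}$. Choose $v_i$ supported in the $i$th window with $\|W_i^2v_i\|\le1$ and $\langle c,v_i\rangle>\sigma|L_i|^{1/2}$. Then

$$\sigma\sum|L_i|\le\|c\|\,\Big\|\sum|L_i|^{1/2}v_i\Big\|,$$

and it is enough to bound the square of the last norm by $C\sum|L_i|$. This will follow if, for each $i$,

$$\sum_{j:\,|L_j|\le|L_i|}|L_j|^{1/2}|\langle v_i,v_j\rangle|\le C|L_i|^{1/2}. \tag{19}$$

A term of (19) vanishes unless the $j$th window meets the $i$th. Being at least as long, it must then contain an endpoint of the $i$th. Since the rectangles are disjoint, the intervals $L_j$ that contribute cover no point more than twice.

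Let $\tau$ be the spectral measure of $W_i^2v_i$ for $\Theta$. It has mass at most one. For $y\in L_j$ and every $\theta$ we have $W_i(y)\le2W_i(\theta)W_j(\theta)$, and so

$$|\langle v_i,v_j\rangle|^2\le\int W_j^{-4}W_i^{-4}d\tau\le4W_i(y)^{-2}\int W_j^{-2}d\tau\le CW_i(y)^{-2}|L_j|\,M\tau(y).$$

The left side of (19) is therefore at most $C\int W_i^{-1}(M\tau)^{1/2}dy$. The weak type inequality for $M$ gives $\int_U(M\tau)^{1/2}\le C|U|^{1/2}$ for any set $U$. Applying this to the sets $\{2^l\le W_i<2^{l+1}\}$ and summing over $l$ proves (19), and with it (18).

(iv) Fix an integer $K\ge k_*$. In this stage and the next, only intervals of length at least $2^{-K}$ are considered. No constant will depend on $K$.

Take an integer $\xi$, a good interval $L$ of length $2^{-k_0}$, and $\sigma>0$. Let $\mathcal T$ be the family of good intervals $I\subset L$ such that $s(\xi,I')\le\sigma$ for every dyadic $I'$ with $I\subset I'\subset L$. For $\alpha\in L$ with $\cos\alpha\in F$, let

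$$Z(\alpha)=\max\{|T_k(\xi)-T_{k'}(\xi)|:\ I_k(\alpha),\,I_{k'}(\alpha)\in\mathcal T\}.$$

Put $Z=0$ at other points, and also when $\mathcal T$ is empty. *Then*

$$\int_LZ^6\le C\sigma^6|L|. \tag{20}$$

Take $e\in V_\xi$ with $N_L(e)=1$. Let $\nu$ be the even $2\pi$-periodic signed measure on the line that agrees on $[0,\pi]$ with the spectral measure of $\Theta$ for the pair of vectors $c,e$. Let $\nu_k$ be the trigonometric polynomial obtained from $\nu$ by the Fourier multiplier $\chi(\cdot/2^k)$, and put $\Delta_k=\nu_k-\nu_{k-1}$. A tilde denotes the conjugate function. By the definition of $\eta_k$,

$$\langle c,\eta_k(J,x)e\rangle=\pi\tilde\nu_k(\alpha)/\sin\alpha .$$

By (11), the coordinates of $\partial_\xi u$ in an $N_L$-orthonormal basis are at most $CD(\alpha)$ in modulus. Extend $D$ by zero outside $L$. By the Schwarz inequality, (20) will follow from

$$\Big\|\max_{k:\,I_k(\alpha)\in\mathcal T}|\tilde\nu_k(\alpha)-\tilde\nu_{k_0}(\alpha)|\Big\|_{L^{12}(L)}\le C\sigma\|D\|_{12}. \tag{21}$$

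Let $I\in\mathcal T$ have length $1/m=2^{-k}$. Let $\psi$ be a real Schwartz function with spectrum in $[-2m,2m]$ and $|\psi|\le mW_I^{-3}$. The function

$$\psi^\sharp(\theta)=\sum_{l\in\mathbb Z}\{\psi(\theta+2\pi l)+\psi(-\theta+2\pi l)\}$$

is a polynomial in $\cos\theta$ of degree at most $2m$, and is bounded by $CmW_I^{-3}$ on $[0,\pi]$. By the definition of size and (9),

$$\Big|\int\psi\,d\nu\Big|=|\langle c,\psi^\sharp(\Theta)e\rangle|\le C\sigma D_I,\qquad\text{where }D_I=N_I(e)\le\inf_ID .$$

Apply this to the convolution kernels that produce $\nu_k$, $\nu_{k-1}$ and $\tilde\Delta_k$. For all real $\alpha$ we get

$$|\nu_k(\alpha)|+|\Delta_k(\alpha)|+|\tilde\Delta_k(\alpha)|\le C\sigma D_IW_I(\alpha)^3. \tag{22}$$

Call $I\in\mathcal T$ a *border* interval if one of its two neighbors of the same length is not in $\mathcal T$. Put $B=\sum D_IW_I^{-2}$, the sum being over border intervals. We claim that

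$$\|B\|_{12}\le C\|D\|_{12}. \tag{23}$$

If the right neighbor $I'$ of $I$ is missing from $\mathcal T$, let $Q(I)$ be the right half of $I'$. These sets are disjoint. For if $Q(I_1)$ met $Q(I)$ with $|I_1|<|I|$, then $I_1$ would lie in $I'$, which would force $I'\in\mathcal T$. The remaining border intervals are treated in the same way on the left. Since $Q(I)$ lies in the triple of $I$, for any $h\ge0$ we have

$$\int Bh\le C\sum_I\int_{Q(I)}MD\cdot Mh\le C\int MD\cdot Mh .$$

Duality and the maximal theorem now give (23).

Let $U_k$ be the union of the intervals of $\mathcal T$ of length $2^{-k}$. These sets decrease with $k$. Let $h_k$ be the convolution of $1_{U_k}$ with $2^k\psi_0(2^k\cdot)$, where $\psi_0$ is a fixed Schwartz function with integral one and spectrum in $[-\frac14,\frac14]$. Then

$$|h_k-1_{U_k}|\le C(1+2^k\operatorname{dist}(\cdot,\partial U_k))^{-5}.$$

Every point of $\partial U_k$ is an endpoint of a border interval of length $2^{-k}$. So (22) gives

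$$\sum_k|h_k-1_{U_k}|\,(|\Delta_k|+|\tilde\Delta_k|)\le C\sigma B. \tag{24}$$

Splitting $U_k$ into its intervals and using (22) again, we find also

$$|h_k\tilde\Delta_k|\le C\sigma\,MD. \tag{25}$$

Now put $\Psi=\sum_{k>k_0}h_k\Delta_k$. The sum $\sum_{k>k_0}1_{U_k}\Delta_k$ telescopes, and by (22) it is at most $C\sigma D$ in modulus. Hence $|\Psi|\le C\sigma(D+B)$.

The frequencies of $\Delta_k$ lie between $2^{k-1}$ and $2^{k+1}$ in modulus, and those of $h_k$ are at most $2^{k-2}$. The Hilbert transform of $\Psi$ on the line is therefore $\tilde\Psi=\sum_{k>k_0}h_k\tilde\Delta_k$. The multiplier $\chi(\cdot/2^k)$ preserves the terms of this sum with index at most $k-2$ and annihilates those with index at least $k+3$. The four terms in between are controlled by (25). With (24) we conclude that on $U_k$,

$$|\tilde\nu_k-\tilde\nu_{k_0}|\le\Big|\sum_{k_0<j\le k}h_j\tilde\Delta_j\Big|+C\sigma B\le C\{M\tilde\Psi+\sigma MMD+\sigma B\}.$$

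The right side does not depend on $k$, and by (23) its norm in $L^{12}$ is at most $C\sigma\|D\|_{12}$. This proves (21) and (20).

(v) Let $\lambda>0$, and put $\sigma_l=2^{-l}\lambda$ for $l\ge0$. Only finitely many pairs have size greater than $\sigma_l$. Go through them in order of decreasing length of interval, and keep a pair whenever its rectangle misses those of all the pairs already kept. Call the resulting family $\mathcal P_l$. By (18),

$$\sum_{(\xi,L)\in\mathcal P_l}|L|\le C4^l\lambda^{-2}\|c\|^2. \tag{26}$$

Say that $(\xi,L)$ *covers* $(n,I)$ if $I\subset L$ and $|n-\xi|\le16/|I|$. By construction, every pair of size greater than $\sigma_l$ is covered by a member of $\mathcal P_l$.

For $l\ge1$ and $(\xi,L)\in\mathcal P_l$, take $D$ from the Lemma, and take $Z$ from (iv) with $\sigma=\sigma_{l-1}$. The set

$$\{\alpha\in L:\ D(\alpha)^2+Z(\alpha)/\sigma_{l-1}>2^{l/2}\}$$

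has measure at most $C2^{-3l}|L|$. Let $\Omega$ be the union of all these sets and of the intervals $L$ of the pairs in $\mathcal P_0$. By (26),

$$|\Omega|\le C\lambda^{-2}\|c\|^2. \tag{27}$$

Fix $\alpha\notin\Omega$ with $\cos\alpha\in F$, fix any integer $n$, and write $I_k=I_k(\alpha)$. For $k_*\le k\le K$, let $\ell(k)$ be the least $l$ for which a member of $\mathcal P_l$ covers $(n,I_k)$, with $\ell(k)=\infty$ if there is none. The function $\ell$ is nonincreasing and never zero. If $\ell(k)=\infty$, then $s(n,I_k)=0$, and so $T_k(n)=T_{k-1}(n)$. If $\ell(k)=l<\infty$, then $s(n,I_k)\le\sigma_{l-1}$.

Let $[k',k'']$ be the range of $k$ on which $\ell$ takes a given finite value $l$. Choose $(\xi,L)\in\mathcal P_l$ covering $(n,I_{k'})$. It covers $(n,I_k)$ throughout the range. We claim that

$$|T_{k''}(n)-T_{k'-1}(n)|\le C\sigma_{l-1}D(\alpha)^2+Z(\alpha). \tag{28}$$

If $k''\le k'+3$, this follows from (16). Otherwise apply (16) to the four values $k=k',k'+1,k'+2,k''$. What remains is $T_{k''-1}(n)-T_{k'+2}(n)$. For $k\ge k'+2$ we have $|n-\xi|\le4\cdot2^k$. So by (13) and (17), the remaining difference is within $C\sigma_{l-1}D(\alpha)^2$ of

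$$T_{k''-1}(\xi)-T_{k'+2}(\xi).$$

This last quantity is at most $Z(\alpha)$ in modulus, provided that $I_{k''-1}\in\mathcal T$.

Suppose that $I_{k''-1}\notin\mathcal T$. Then $s(\xi,I_j)>\sigma_{l-1}$ for some $j\le k''-1$, so some $(\xi',L')\in\mathcal P_{l-1}$ covers $(\xi,I_j)$. But then $I_{k''}\subset L'$ and

$$|n-\xi'|\le16\cdot2^{k'}+16\cdot2^j\le16\cdot2^{k''}.$$

This gives $\ell(k'')\le l-1$, a contradiction. Thus (28) holds.

Since $\alpha\notin\Omega$, the right side of (28) is at most $C\lambda2^{-l/2}$. Summing over $l$,

$$\sup_n|T_K(n)-T_{k_*-1}(n)|\le C\lambda,\qquad \alpha\notin\Omega,\ \cos\alpha\in F. \tag{29}$$

It remains to treat $T_{k_*-1}(n)$, which involves only the $c_j$ with $|j-n|\le2^{k_*}+1$. By (6) and (7), $|u_n(x)|\le CN_x(\delta_n)$, so $\int_Fu_n^2\,dx\le C$ for every $n$. Hence

$$\int_F\sup_n|T_{k_*-1}(n)|^2dx\le C\sum_n\ \sum_{|j-n|\le2^{k_*}+1}c_j^2\int_F(u_n^2+u_{n+1}^2)\,dx\le C\|c\|^2. \tag{30}$$

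By (27), (29) and (30), the part of $F$ where $\sup_n|T_K(n)|>C\lambda$ has measure at most $C\lambda^{-2}\|c\|^2$, uniformly in $K$. By (14) and Fatou's lemma, a bound of the same form holds for $\sup_n|S_n|$. Monotone convergence extends it to all square summable $c$, and complex $c$ are split into real and imaginary parts.

Applied to the tails of $c$, this bound shows that $S_n(x)$ is a Cauchy sequence for almost every $x\in F$. When $c_j=\int fp_j\,d\mu$ with $f\in L^2(\mu)$, the limit is $f(x)$, because $S_n\to f$ in $L^2(\mu)$. The normalization of $\mu$ is immaterial, and we have proved the following.

THEOREM. *Let $\mu$ be a finite positive measure on the line with compact infinite support. Let $w$ be the density of its absolutely continuous part and let $p_j$ be its orthonormal polynomials. Apart from a Lebesgue null set, $\{w>0\}$ is a countable union of sets $F$, depending only on $\mu$, for each of which there is a constant $C_F$ with*

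$$\Big|\Big\{x\in F:\ \sup_n\Big|\sum_{j=0}^nc_jp_j(x)\Big|>\lambda\Big\}\Big|\le\frac{C_F}{\lambda^2}\sum_j|c_j|^2 \tag{31}$$

*for all $\lambda>0$ and all square summable $c$. Consequently $\sum c_jp_j(x)$ converges for almost every $x$ with $w(x)>0$ whenever $\sum|c_j|^2<\infty$. The expansion of every $f\in L^2(\mu)$ converges to $f(x)$ at almost every such $x$.*

The exponent two cannot be lowered in a statement that covers all weights. For the weight $(1-x^2)^a$ with $a>-\frac12$, Meaney [14] showed that some function in $L^p(w)$, with $p=4(a+1)/(2a+3)$, has an expansion that diverges almost everywhere. This value of $p$ tends to two as $a\to\infty$.

**5. Probability density estimates.** Let $w$ be any nonnegative integrable weight on a finite interval, positive on a set of positive measure. Let $X_1,\dots,X_n$ be independent observations with a density $f$ on that interval, and suppose that $\int f^2w<\infty$. The estimate of [19] is

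$$f_n(x)=\sum_j\alpha_j(n)\,c_j^*\,p_j(x),\qquad c_j^*=n^{-1}\sum_{i=1}^np_j(X_i)w(X_i).$$

Here $\mathbb Ec_j^*=c_j=\int fp_jw$. Assume that the multipliers satisfy

$$\alpha_j(n)=0\ \text{ for } j\ge m(n),\qquad \lim_n\alpha_j(n)=1,\qquad \sup_n\sum_j|\alpha_j(n)-\alpha_{j+1}(n)|<\infty. \tag{32}$$

Simple truncation and the Fejér multipliers both qualify when $m(n)\to\infty$. Partial summation gives

$$\mathbb Ef_n(x)=\sum_j\{\alpha_j(n)-\alpha_{j+1}(n)\}S_j(x),$$

and by (32) this is a regular method of summation. Hence *the estimate is asymptotically unbiased at almost every $x$ with $w(x)>0$, and the exceptional set is the same for all multipliers satisfying* (32). No smoothness of $w$ or $f$ is required, and the expansion need not converge absolutely.

Suppose from now on that $wf$ is bounded. For the weights treated in [19] this is condition (107) there. Rescale the interval to $[-1,1]$, and apply (1) with $E=\{w>\delta\}$ to the square of the polynomial $t\mapsto\sum_{j<m}p_j(x)p_j(t)$. Letting $\Lambda\to\infty$ and $\delta\to0$, we find that $\sum_{j<m}p_j(x)^2=O(m)$ almost everywhere on $\{w>0\}$. At such points

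$$\operatorname{Var}f_n(x)\le n^{-1}\|wf\|_\infty\sum_j\alpha_j(n)^2p_j(x)^2=O(m(n)/n). \tag{33}$$

Thus *if $wf$ is bounded,* (32) *holds and $m(n)=o(n)$, then $f_n(x)$ is consistent in mean square at almost every $x$ with $w(x)>0$.*

The theorem also gives rates. Suppose that $\sum j^{2s}c_j^2<\infty$ for some $s>0$. Then $\sum j^sc_jp_j(x)$ converges almost everywhere on $\{w>0\}$, and partial summation gives $\sum_{j\ge m}c_jp_j(x)=o(m^{-s})$ there. Combining this with (33), *if $wf$ is bounded and $\sum j^{2s}c_j^2<\infty$, then simple truncation with $m(n)$ of exact order $n^{1/(2s+1)}$ gives*

$$\mathbb E|f_n(x)-f(x)|^2=O(n^{-2s/(2s+1)}) \tag{34}$$

*at almost every $x$ with $w(x)>0$.*

This is the rate that the same hypotheses give for the integrated weighted mean square error. The constant in (34) depends on $f$ and $x$, and no uniformity in either is claimed.

**6. Filters for stationary sequences.** The theorem has a counterpart for spectra. Let $X(t)$ be a real weakly stationary sequence with mean zero. Let $\mu$ be its spectral measure on the circle, and let $w$ be the density of the absolutely continuous part. Let $Y$ be any square integrable random variable.

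The best linear estimate of $Y$ from the whole sequence has a transfer function $h\in L^2(\mu)$. The best linear estimate from $X(-n),\dots,X(n)$ has a transfer function $h_n$, which is the projection of $h$ on the trigonometric polynomials of degree at most $n$.

Since $\mu$ is symmetric, even and odd functions are orthogonal in $L^2(\mu)$, and the two parts of $h$ are projected separately. Put $x=\cos\theta$. The even part of $h_n$ is then a partial sum of an expansion in the polynomials orthonormal for the image of $\mu$. The odd part, divided by $\sin\theta$, is such a partial sum for the image of $\sin^2\theta\,d\mu$.

Two applications of the theorem show that *$h_n(\theta)\to h(\theta)$ at almost every frequency with $w(\theta)>0$.* The sequence may be deterministic, and its spectral density may vanish on an arbitrary set. When $X(t)$ is white noise, the statement is Carleson's theorem.

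## REFERENCES[1] ALEXITS, G. (1950). Sur la convergence et la sommabilité presque partout des séries de polynomes orthogonaux. *Acta Sci. Math. (Szeged)* **12B** 223–225.

[2] ALEXITS, G. (1961). *Convergence Problems of Orthogonal Series.* Pergamon, Oxford.

[3] AVILA, A. (2015). On the Kotani–Last and Schrödinger conjectures. *J. Amer. Math. Soc.* **28** 579–616.

[4] BADKOV, V. M. (1974). Convergence in the mean and almost everywhere of Fourier series in polynomials orthogonal on an interval. *Math. USSR-Sb.* **24** 223–256.

[5] BESSONOV, R. and NICOLAU, A. (2026). From local to global asymptotic behaviour of orthogonal polynomials. arXiv:2606.04640.

[6] BREIMESSER, S. V. and PEARSON, D. B. (2000). Asymptotic value distribution for solutions of the Schrödinger equation. *Math. Phys. Anal. Geom.* **3** 385–403.

[7] CARLESON, L. (1966). On convergence and growth of partial sums of Fourier series. *Acta Math.* **116** 135–157.

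[8] ČENCOV, N. N. (1962). Evaluation of an unknown distribution density from observations. *Soviet Math.* **3** 1559–1562.

[9] FREUD, G. (1971). *Orthogonal Polynomials.* Pergamon, Oxford.

[10] GARNETT, J. B. (1981). *Bounded Analytic Functions.* Academic Press, New York.

[11] JOHN, F. and NIRENBERG, L. (1961). On functions of bounded mean oscillation. *Comm. Pure Appl. Math.* **14** 415–426.

[12] LACEY, M. and THIELE, C. (2000). A proof of boundedness of the Carleson operator. *Math. Res. Lett.* **7** 361–370.

[13] MÁTÉ, A., NEVAI, P. and TOTIK, V. (1991). Szegő's extremum problem on the unit circle. *Ann. of Math.* **134** 433–453.

[14] MEANEY, C. (1983). Divergent Jacobi polynomial series. *Proc. Amer. Math. Soc.* **87** 459–462.

[15] MUSCALU, C., TAO, T. and THIELE, C. (2002). Uniform estimates on multi-linear operators with modulation symmetry. *J. Anal. Math.* **88** 255–309.

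[16] POLLARD, H. (1972). The convergence almost everywhere of Legendre series. *Proc. Amer. Math. Soc.* **35** 442–444.

[17] RAKHMANOV, E. A. (1996). Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.* **187** 1213–1228.

[18] REMLING, C. (2011). The absolutely continuous spectrum of Jacobi matrices. *Ann. of Math.* **174** 125–171.

[19] ROSENBLATT, M. (1971). Curve estimates. *Ann. Math. Statist.* **42** 1815–1842.

[20] SZEGŐ, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society, Providence.

[21] TESCHL, G. (2000). *Jacobi Operators and Completely Integrable Nonlinear Lattices.* American Mathematical Society, Providence.
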